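# The Exact Value of Overlap in Covering Variables by Few Factors with Bounded Loadings

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose the variables of a data matrix fall into $m$ unknown groups, and in each group a single factor explains at least a fraction $\tau$ of every variable. We allow an algorithm to use a constant multiple of $m$ factors and to let each variable load on $s$ of them, with bounded loadings. How much of every variable can it explain in polynomial time?

We determine the answer for every fixed $\tau\in(0,1)$ and $s\ge1$, assuming $\mathbf{P}\ne\mathbf{NP}$. For $s=1$ the threshold is $\tau^2$. For $s\ge2$ it is $s\tau^2/(1+(s-1)\tau^2)$ up to $\tau=\sqrt{s/(s-1)}-1$, and
$$1-\tfrac12\Big(1+\sqrt{s/(s-1)}\Big)(1-\tau)$$
from there on. A deterministic algorithm comes within any fixed $\varepsilon$ of this value using $O(m/\varepsilon^2)$ factors. Exceeding it by $\varepsilon$ is $\mathbf{NP}$-hard, for every constant multiple of $m$ and every constant bound on the loadings. No incoherence or distributional assumption is needed.

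**KEYWORDS:** dimensionality reduction, variable clustering, dictionary learning, hardness of approximation

## 1 INTRODUCTION

A low-dimensional model is easiest to read when it has few factors and each variable depends on very few of them. Principal component analysis meets the first demand but not the second. Clustering the variables meets both, at the cost of tying each variable to exactly one factor.

Ordozgoiti, Pai and Kołczyńska [18] proposed to search for subsets of variables that are close to rank one, and gave algorithms that grow one subset around each column. They argued that the subsets should be allowed to overlap, because a variable can belong to two groups for different reasons. Their guarantees concern one subset at a time. This leaves open how well a small family of such subsets can describe the whole matrix, and how much overlap contributes.

**Our approach.** We ask for a model that explains *every* variable to a prescribed level, and compare its size with that of the smallest model without overlap. In this comparison overlap has a computational value that can be measured exactly. Even when the data have a good description by disjoint groups, an efficient algorithm can guarantee strictly more by returning overlapping ones.

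**Example 1.** The survey study in [18] uses the quality threshold $0.75$. Suppose $m$ latent traits suffice to explain 75% of every survey item, with one trait per item. Table 1 shows what can be guaranteed with $O(m)$ factors. Letting each item load on two factors recovers over 70% of what is lost with disjoint groups.

| Factors per variable, $s$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Polynomial-time threshold, bounded loadings | 0.563 | 0.698 | 0.722 | 0.731 |
| Threshold if factors must be columns | 0.563 | 0.643 | 0.675 | 0.692 |

*Table 1: Worst-case explained fraction with $O(m)$ factors, for $\tau=0.75$.*

**Example 2.** The threshold comes from the following picture. A variable $p$ has correlation $\sqrt\tau$ with each of many candidate factors, and it is hard to choose a few candidates that serve all variables. It is much easier to choose, for every $p$, a few other variables that share a candidate with it. If correlations decay as on a tree, each of these has correlation $\tau$ with $p$, and two that are reached through different candidates have correlation $\tau^2$. Regressing $p$ on $s$ of them explains $s\tau^2/(1+(s-1)\tau^2)$. We prove that this picture, possibly with a component common to all variables, is the worst case.

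**Contribution.** Let $T_s(\tau)$ be the threshold in the abstract. The parameters $\tau,s,\varepsilon$ are fixed throughout.

- We prove that level $T_s(\tau)+\varepsilon$ is $\mathbf{NP}$-hard to reach with any constant multiple of $m$ factors and any constant loading bound (Theorem 1).
- We reach level $T_s(\tau)-\varepsilon$ in polynomial time with $O(m/\varepsilon^2)$ factors and loading bound 3 (Theorem 2).
- We show that the threshold is $s\tau^2/(1+(s-1)\tau)$ when the factors must be original variables (Proposition 1). Columns are therefore optimal factors for $s=1$ and for no larger $s$.

## 2 BACKGROUND AND RELATED WORK

Closeness to rank one was introduced by Kim and Choi [14] as a criterion for hierarchical clustering. Related methods for grouping variables appear in [7, 24]. The guarantees in [18], and those of Ciaperoni et al. [8], apply to individual submatrices. Bing et al. [4] recover overlapping groups under a generative model in which every factor has variables that load on it alone.

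Our problem is a form of sparse dictionary learning, for which Tillmann [22] proved $\mathbf{NP}$-hardness results. The closest algorithmic work is by Bhaskara and Tai [3]. They assume a dictionary with bounded coefficients and match its total squared error up to an additive $\varepsilon$ fraction, while enlarging both the dictionary and the sparsity by factors polynomial in $1/\varepsilon$. Their benchmark may itself have overlap. Their analysis also shows the loss from $\tau$ to order $\tau^2$ that comes from using a data vector as a factor. Blum et al. [6] approximate every input point by a sparse convex combination of selected points, with sparsity that depends on the accuracy. We know of no earlier exact threshold as a function of a fixed sparsity.

Requiring a guarantee for each variable matters. For total error, as in $k$-means, a large constant multiple of the optimal number of centers comes arbitrarily close to the optimal cost [16].

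A recurring obstacle in Euclidean lower bounds is to realize a hard covering instance with a substantial geometric gap. Cohen-Addad et al. [9] formulate a hypothesis for this purpose. Overlap adds a second requirement, because we must also control the correlations *between* the factors that a variable uses. We meet it with the graph covers of Arzhantseva, Guentner and Špakula [1]. Other borrowed tools are credited where they are used.

## 3 PROBLEM STATEMENT

### 3.1 Notation

The data matrix $A$ has $n$ nonzero columns, which we scale to unit Euclidean norm. We write $p$ for a column, $[K]$ for $\{1,\dots,K\}$, and $t_+$ for $\max(t,0)$. A vertex cover of a hypergraph $H$ is a set of vertices that meets every edge, and $\mathrm{vc}(H)$ is the least size of one. Symbols introduced in Sections 4 and 5 are local to those sections.

### 3.2 Preliminaries

**Definition 1.** *A* factor model *for $A$ consists of unit vectors, called factors, and for each column $p$ a linear combination $w_p=\sum_i\alpha_iu_i$ of factors. It has*

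- overlap $s$ *if each $w_p$ uses at most $s$ factors;*
- loading bound $\Lambda$ *if each $w_p$ has $\sum_i|\alpha_i|\le\Lambda$;*
- level $\tau$ *if $\|p-w_p\|^2\le1-\tau$ for every $p$.*

*We write $m_\tau(A)$ for the least number of factors in a model with overlap 1 and level $\tau$.*

With overlap 1 the best coefficient is $\langle p,u\rangle$, so a loading bound $\Lambda\ge1$ is no restriction. Level $\tau$ then means that each column has squared correlation at least $\tau$ with its factor. The columns attached to one factor form a matrix $C$ whose closeness to rank one, $\|C\|_2^2/\|C\|_F^2$, is at least $\tau$ under every rescaling of the columns.

**Definition 2.** *Let*
$$g(\tau)=\frac{s\tau^2}{1+(s-1)\tau^2}.$$
*Put $\lambda_1=1$. For $s\ge2$ put $\lambda_s=\sqrt{s/(s-1)}-1$ and $c_s=1+\lambda_s/2$. For $0<\tau<1$ define*
$$T_s(\tau)=\begin{cases}g(\tau)&\text{if }\tau\le\lambda_s,\\ 1-c_s(1-\tau)&\text{if }\tau>\lambda_s.\end{cases}$$

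For $0<\lambda\le\lambda_s$ and $D=1+(s-1)\lambda^2$ we have
$$(s-1)(2\lambda+\lambda^2)\le1,\qquad s\lambda\le1,\qquad g'(\lambda)=2s\lambda/D^2\le2.\tag{1}$$
If $s\ge2$ and $\lambda=\lambda_s$, the first inequality is an equality. Hence $D=2(s-1)\lambda(1+\lambda)$ and $(1+\lambda)D=2s\lambda$, which give
$$g'(\lambda_s)=\frac{1-g(\lambda_s)}{1-\lambda_s}=c_s.\tag{2}$$
So $T_s$ follows $g$ up to $\lambda_s$ and then continues along its tangent. In particular it is increasing and 2-Lipschitz.

### 3.3 Formulation

**Problem 1.** *Fix $\tau$, $s$ and a target level $\tau^*$. Given $A$, find a model with overlap $s$, level $\tau^*$, a constant loading bound and $O(m_\tau(A))$ factors.*

This problem is intractable when $\tau^*>T_s(\tau)$.

**Theorem 1.** *Fix $\tau\in(0,1)$, an integer $s\ge1$, and constants $\varepsilon>0$ and $C\ge1$. Given a rational matrix $A$ and an integer $m$, it is $\mathbf{NP}$-hard to distinguish the following cases.*

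1. *$m_\tau(A)\le m$.*
2. *No model with at most $Cm$ factors, overlap $s$ and loading bound $C$ has level $T_s(\tau)+\varepsilon$.*

Section 4 contains the proof. Section 5 solves Problem 1 for every $\tau^*<T_s(\tau)$.

## 4 HARDNESS

Each column of our instance is a tensor product of two vectors. The first comes from a hard covering instance. It changes slowly across incidences, but makes distant parts of the instance orthogonal. The second comes from a graph of constant size, and supplies the correlations of Example 2. We show that a factor can beat those correlations only near a bounded number of places, and that reaching every column in this way requires a vertex cover.

### 4.1 Covering instances that vary slowly

**Lemma 1.** *For every $\beta\ge1$ and $\eta\in(0,1)$ there is an integer $M\ge2$ for which it is $\mathbf{NP}$-hard to distinguish $\mathrm{vc}(H)\le k$ from $\mathrm{vc}(H)>\beta k$, even when $H=(V,E)$ comes with unit vectors $\varphi(v)$, $v\in V$, and $\varphi(e)$, $e\in E$, such that:*

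1. *$\langle\varphi(v),\varphi(e)\rangle\ge1-\eta$ whenever $v\in e$;*
2. *all edge sizes and vertex degrees lie between 1 and $M$;*
3. *for each $e$, at most $M$ edges $e'$ have $\langle\varphi(e),\varphi(e')\rangle\ne0$.*

The proof subdivides a label cover instance into paths of length $h$ and takes an $R$-fold product. The geometric loss is of order $R/h^2$, while the covering gap grows with $R/h$. The same two scales appear in Raz's counterexample to strong parallel repetition [21]. Our counting step is a quantitative form of Lebesgue's covering theorem, related to [23].

*Proof.* We use the following consequence of the PCP theorem and parallel repetition [11, 20]. A label cover instance is a bipartite graph $G$, an alphabet $\Sigma$, and a nonempty relation $\pi_{ab}\subseteq\Sigma^2$ for each edge $ab$. For every $\zeta>0$ it is $\mathbf{NP}$-hard to distinguish satisfiable instances from those in which every assignment satisfies at most a fraction $\zeta$ of the edges. The degrees and $|\Sigma|$ are bounded in terms of $\zeta$.

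Take an integer $j\ge\max(4\beta,1/\eta)$, and put
$$h=j^2,\qquad R=j^3,\qquad T=2\beta(2h)^R.$$
Since $(1+1/(2h))^R\ge1+j/2$, we have $T<(2h+1)^R$. Choose $\zeta<1/(2RT^2)$.

*Construction.* Subdivide each edge of $G$ into $h$ *segments*, and call the vertices of the resulting graph *sites*. An original site has label set $\Sigma$. A segment or interior site on the edge $ab$ has label set $\pi_{ab}$. A label of a segment restricts to a label of each endpoint, by the identity or by taking the appropriate component.

A *node* is an $R$-tuple of sites, and a *cell* is an $R$-tuple of segments. Each cell has $2^R$ nodes as corners. Labels and restrictions are defined coordinatewise. The weight of a node is the number of cells of which it is a corner. The total weight is $k=(2h|E(G)|)^R$.

Form a weighted hypergraph whose vertices are the pairs (node, label), each with the weight of its node. For each cell, and each map $f$ from its labels to its corners, include the edge
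$$\{(f(\sigma),\sigma|_{f(\sigma)}):\sigma\text{ a label of the cell}\}.$$
View a set of vertices as a list of labels at each node. It meets all edges of a cell exactly when some label of the cell has its restriction listed at every corner. Indeed, if every label fails at some corner, those corners define an edge that is missed. This gadget is in the style of [11, 15]. A satisfying assignment gives a cover of weight $k$.

*Soundness.* Suppose a cover has weight at most $\beta k$. For each cell fix a label whose restrictions are all listed.

A *cube* is an $R$-tuple of edges $(a_1b_1,\dots,a_Rb_R)$ of $G$, with each $a_i$ on the left side. Identify its cells with $[h]^R$ and its nodes with $\{0,\dots,h\}^R$. Let $\omega(0)=\omega(h)=1$, let $\omega(t)=2$ otherwise, and let $\omega(y)=\prod_i\omega(y_i)$. The *cost* of the cube is $\sum_y\omega(y)|\mathrm{list}(y)|$. The costs sum to the weight of the cover, so at least half of the cubes have cost at most $T$.

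In a given cube, let $A_i\subseteq\Sigma$ consist of the $i$-th coordinates of labels listed on the face $y_i=0$. Define $B_i$ likewise for $y_i=h$. We claim that a cube of cost at most $T$ has
$$(A_i\times B_i)\cap\pi_{a_ib_i}\ne\emptyset\quad\text{for some }i.\tag{3}$$

Suppose not. Give each cell a *type* in $\{0,1\}^R$, whose $i$-th bit is 0 exactly when the $i$-th coordinate of the cell's label has its first component in $A_i$. This bit is 0 for cells touching the face $y_i=0$. Since (3) fails, it is 1 for cells touching $y_i=h$.

Two cells whose labels have the same restriction to a common corner $y$ have the same type. If $y_i$ is interior, their labels agree in coordinate $i$, and otherwise the $i$-th bit is forced as above. So $|\mathrm{list}(y)|$ is at least the number of types at $y$.

Let $P$ be the set of cells of one type. Its projection on each coordinate is a proper subset of $[h]$. The endpoints of a nonempty proper set $J\subset[h]$ of segments have total $\omega$-weight at least
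$$2|J|+1\ge\Big(1+\frac1{2h}\Big)\,2|J|.$$
Give each segment weight 2, and replace segments by their endpoints one coordinate at a time, applying this bound in each fibre. The corners of $P$ then have total weight at least $(1+1/(2h))^R2^R|P|$. Summing over types bounds the cost from below by $(2h+1)^R>T$. This proves the claim.

Hence for some $i$, and some choice of the other $R-1$ edges, at least a fraction $1/(2R)$ of the choices of $a_ib_i$ satisfy (3) at this $i$ and have $|A_i|,|B_i|\le T$. With the other edges fixed, $A_i$ depends only on $a_i$, and $B_i$ only on $b_i$. Assign each vertex of $G$ a random member of its set, or any symbol if the set is empty. The expected fraction of satisfied edges is at least $1/(2RT^2)>\zeta$.

*Vectors.* Take orthonormal vectors $\mathbf e_a$ for the vertices of $G$. Map position $t\in[0,h]$ on the edge $ab$ to
$$\cos\frac{\pi t}{2h}\,\mathbf e_a+\sin\frac{\pi t}{2h}\,\mathbf e_b.$$
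Sites have integer positions, and segments are placed at their midpoints. Nodes and cells receive the tensor products over their $R$ coordinates. Vertices and edges of the hypergraph inherit the vectors of their nodes and cells.

A cell and one of its corners have inner product
$$\cos^R\frac{\pi}{4h}\ge1-\frac{R\pi^2}{32h^2}\ge1-\eta.$$
Two cells are orthogonal unless their edges of $G$ share a vertex in every coordinate. Thus edge sizes, degrees, weights and the count in item 3 are all bounded by constants.

Finally, replace each vertex by as many copies as its weight, and each edge by all ways of choosing one copy of each of its vertices. A cover must now contain all copies of some vertex of each old edge, so the optimum is unchanged. Delete isolated vertices. □

### 4.2 A host graph with the correlations of a tree

A *host* is a finite bipartite graph whose two sides are called *points* and *lines*. Each point lies on $K$ lines, and each line contains $\Delta$ points. Distances are graph distances, so two points on a common line are at distance 2. We call such points *mates*.

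The next construction is from [1, Proposition 3.11]. We include the short argument.

**Lemma 2.** *For all integers $K,\Delta\ge2$ and $L\ge4$, and every $\theta\in(0,1)$, there is a host of girth greater than $L$ with a unit vector $\psi(x)$ for each point or line $x$, such that*
$$\langle\psi(x),\psi(y)\rangle=\theta^{\operatorname{dist}(x,y)/2}\quad\text{if }\operatorname{dist}(x,y)\le L,$$
*and $0\le\langle\psi(x),\psi(y)\rangle\le\theta^{L/2}$ otherwise.*

*Proof.* For a connected graph $G$, consider the pairs $(x,\xi)$ with $x\in V(G)$ and $\xi\subseteq E(G)$. Join $(x,\xi)$ to $(y,\xi\triangle\{xy\})$ for each edge $xy$, and let $\widetilde G$ be one connected component. This operation preserves the degrees and the bipartition. A cycle of $\widetilde G$ projects to a closed non-backtracking walk that uses each edge an even number of times. So the girth at least doubles.

Starting from a complete bipartite graph, iterate until $G$ has girth greater than $L$. Our host is $\widetilde G$. For two of its vertices $(x,\xi)$ and $(y,\xi')$, the edge set $\xi\triangle\xi'$ has size at most their distance, and its odd-degree vertices form $\{x\}\triangle\{y\}$. If it has at most $L$ edges, it is a forest, and therefore a path from $x$ to $y$, possibly empty. This path lifts to the host. Thus $|\xi\triangle\xi'|$ equals the distance whenever either is at most $L$.

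Choose unit vectors $z_0,z_1$ with inner product $\sqrt\theta$. Let $\psi(x,\xi)$ be the tensor product with $z_1$ for each edge in $\xi$ and $z_0$ for every other edge of $G$. The inner products are $\theta^{|\xi\triangle\xi'|/2}$. □

We will use only a sparse set of lines, so we need it to be representative of all lines. Let $N$ be the number of lines, and note that $N\ge\Delta$. We write $\mathbb E_\ell$ for the average over lines.

A *frame* $(x,\iota)$ is a point $x$ with a bijection $\iota$ from $[K]$ to the lines through $x$. We write $\mathbb E_{x,\iota}$ for the average over frames. Each $\iota(\kappa)$ is a uniform line, and a given line contains $x$ with probability $K/N$.

Given $\mu>0$ and disjoint sets of lines $W_1,\dots,W_K$, put $\nu_\kappa=\mathbf 1_{W_\kappa}/\mu$. For $I\subseteq[K]$ define
$$Z_I(\ell)=\mathbb E_{x,\iota}\Big[\mathbf 1\{\ell\notin\iota(I)\}\prod_{\kappa\in I}\nu_\kappa(\iota(\kappa))\ \Big|\ x\in\ell\Big].$$
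Let $\mathcal D$ be the class of sums of at most $M$ functions of the form
$$\ell\longmapsto\mathbb E_{x,\iota}\Big[\prod_{i\in I}f_i(\iota(i))\ \Big|\ \iota(\kappa)=\ell\Big],$$
where $\kappa\in[K]$, $I\subseteq[K]\setminus\{\kappa\}$, and the $f_i$ are arbitrary functions from lines to $\{0,1,1/\mu\}$. This class does not depend on the sets $W_\kappa$.

The following lemma uses the sampling argument familiar from dense optimization [12] and sparse transference [10].

**Lemma 3.** *Fix $K,M\ge2$, $\mu\in(0,1/K]$ and $\gamma>0$. If $\Delta$ is large enough, every host of girth greater than 4 has disjoint sets of lines $W_1,\dots,W_K$ such that:*

1. *$|W_\kappa|\le2\mu N$ for all $\kappa$;*
2. *$\mathbb E_\ell(Z_I(\ell)-1)_+\le\gamma$ for all $I$;*
3. *$\mathbb E_\ell[\nu_\kappa\min(1,D)]\ge\mathbb E_\ell\min(1,D)-\gamma$ for all $\kappa$ and all $D\in\mathcal D$.*

*Proof.* Independently put each line in $W_\kappa$ with probability $\mu$ for each $\kappa$, and in no set otherwise. We show that each item holds with probability tending to 1 as $\Delta\to\infty$. For item 1 this follows from Hoeffding's inequality.

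The quantity $Z_I(\ell)$ is an average of $\Delta$ terms, one for each $x\in\ell$. Each term lies in $[0,\mu^{-K}]$, has mean at most 1, and depends only on the other lines through $x$. There are no 4-cycles, so the terms are independent. The expectation of $(Z_I(\ell)-1)_+$ is therefore at most $\mu^{-K}/\sqrt\Delta$. Markov's inequality and a union bound over $I$ give item 2.

For item 3 we build a small net for $\mathcal D$. Let $\alpha\in(0,1/6)$, and let $Q$ contain each line independently with probability $\alpha$. Given $D\in\mathcal D$, form $D_Q$ by replacing every $f_i$ with $f_i\mathbf 1_Q/\alpha$. Then $D_Q(\ell)$ has mean $D(\ell)$, and is an average of $\Delta$ independent terms in $[0,M(\alpha\mu)^{-K}]$. By Markov's inequality some $Q$ satisfies
$$|Q|\le3\alpha N,\qquad \mathbb E_\ell|D-D_Q|\le3M(\alpha\mu)^{-K}/\sqrt\Delta.\tag{4}$$

The function $D_Q$ is determined by boundedly many indices, the set $Q$, and the values on $Q$ of at most $KM$ three-valued functions. So the number of such functions with $|Q|\le3\alpha N$ is at most
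$$c(K,M)\,3^{3\alpha KMN}\sum_{i\le3\alpha N}\binom Ni.$$
Fix $\alpha$, independently of $\Delta$, so that this is at most $c(K,M)\exp(\gamma^2\mu^2N/4)$.

For one such function and one $\kappa$, Hoeffding's inequality bounds the probability of
$$\mathbb E_\ell[(\nu_\kappa-1)\min(1,D_Q)]<-\gamma/2$$
by $\exp(-\gamma^2\mu^2N/2)$. A union bound excludes all of these events. For large $\Delta$ the error in (4) is at most $\gamma\mu/2$. Since $|\nu_\kappa-1|\le1/\mu$, item 3 follows. □

### 4.3 The columns

Take an instance from Lemma 1. Write $e\sim e'$ if $\langle\varphi(e),\varphi(e')\rangle\ne0$, and let $V(e')$ be the union of the edges $e\sim e'$. Each such set has at most $M^2$ vertices, and each vertex lies in at most $M^2$ of them. With $K=M^4+1$, greedy colouring gives a map $\chi:V\to[K]$ that is injective on every $V(e')$, and hence on every edge. Set
$$\mu=\frac1{KM},\qquad\gamma=\frac1{2(M^2+KM)}.$$
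Take a host from Lemma 2, with $\Delta$ large enough for Lemma 3, and fix the sets $W_\kappa$.

The *columns* are the vectors
$$p_{e,x}=\varphi(e)\otimes\psi(x),$$
for all edges $e$ and points $x$ such that, for every $v\in e$, the point $x$ lies on a line of $W_{\chi(v)}$.

If $S$ is a vertex cover, consider the vectors
$$\varphi(v)\otimes\psi(\ell),\qquad v\in S,\quad\ell\in W_{\chi(v)}.\tag{5}$$
There are at most $2\mu N|S|$ of them, and each column has inner product at least $(1-\eta)\sqrt\theta$ with one of them.

For the converse, define a *token* to be a pair $(e',\ell)$ of an edge and a line. It *hits* $p_{e,x}$ if $e\sim e'$ and $x\in\ell$.

**Lemma 4.** *If $t$ tokens hit all columns, then $t\ge\mu N\,\mathrm{vc}(H)/4$.*

*Proof.* Let $F_v$ be the set of lines $\ell\in W_{\chi(v)}$ that occur in a token $(e',\ell)$ with $v\in V(e')$. Each token contributes to at most one $F_v$, so $\sum_v|F_v|\le t$. Define
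$$f_v=\nu_{\chi(v)}(1-\mathbf 1_{F_v}),\qquad b_v=\frac{|F_v|}{\mu N},\qquad U_e=\mathbb E_{x,\iota}\prod_{v\in e}f_v(\iota(\chi(v))).$$
We bound $\Phi=\sum_vb_v+\sum_eU_e$ from both sides.

If the product defining $U_e$ is nonzero at $(x,\iota)$, then $p_{e,x}$ is a column, so some token $(e',\ell)$ hits it. The line $\ell$ cannot be $\iota(\chi(v))$ for any $v\in e$, since it would then belong to $F_v$. Let $J_e$ be the set of lines occurring in tokens $(e',\ell)$ with $e'\sim e$. By Lemma 3(2),
$$U_e\le\frac KN\sum_{\ell\in J_e}Z_{\chi(e)}(\ell)\le\frac{K|J_e|}N+K\gamma.$$
Since $\sum_e|J_e|\le Mt$ and $KM=1/\mu$, we obtain
$$\Phi\le\frac{2t}{\mu N}+K\gamma|E|.\tag{6}$$

Now modify the pairs $(f_v,b_v)$ one vertex at a time, recomputing the $U_e$ after each step. When we reach $v$, we can write $\sum_{e\ni v}U_e=\mathbb E_\ell[f_vD]$ for some $D\in\mathcal D$ that does not depend on $f_v$. By Lemma 3(3), the terms of $\Phi$ involving $v$ satisfy
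$$b_v+\mathbb E_\ell[f_vD]\ge\mathbb E_\ell[\nu_{\chi(v)}\min(1,D)]\ge\mathbb E_\ell\min(1,D)-\gamma.$$
Replace $f_v$ by $\mathbf 1\{D<1\}$, and $b_v$ by the average of $1-f_v$ for this new function. These terms now equal $\mathbb E_\ell\min(1,D)$, so $\Phi$ has grown by at most $\gamma$.

At the end every $f_v$ is Boolean, and each frame defines a set $S=\{v:f_v(\iota(\chi(v)))=0\}$. The final value of $\Phi$ is the average of $|S|$ plus the number of edges missed by $S$. This is at least $\mathrm{vc}(H)$. With (6),
$$\mathrm{vc}(H)\le\frac{2t}{\mu N}+\gamma(K|E|+|V|).$$
Since $|E|\le M\,\mathrm{vc}(H)$ and $|V|\le M|E|$, the last term is at most $\mathrm{vc}(H)/2$. □

### 4.4 From factors to tokens

**Lemma 5.** *Given $\theta\in(0,1)$, $s$, $\Lambda\ge1$ and $\varepsilon'>0$, there are integers $L$ and $B$, depending on nothing else, with the following property when the host is built with parameter $L$. Every vector $u$ with $\|u\|\le1$ can be assigned at most $B$ tokens so that, whenever a column $p$ is hit by no token of $u_1,\dots,u_s$ and $\sum_i|\alpha_i|\le\Lambda$,*
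$$\Big\|p-\sum_i\alpha_iu_i\Big\|^2\ge1-g(\theta)-\varepsilon'.$$

*Proof.* Choose $\delta>0$ with $4\delta\Lambda(1+\sqrt{s/(1-\theta)})\le\varepsilon'$. Put $b=\lceil\delta^{-2}\rceil$, and choose an integer $r\ge2$ with $b\,\theta^{(r-2)/2}\le\delta$. Set
$$L=4r+8,\qquad B=b(b+rb^2).$$

*Assigning tokens.* Apply matching pursuit [17] to $u$, over all vectors $\varphi(e)\otimes\psi(x)$ with $e$ an edge and $x$ a point. That is, while the residual has inner product exceeding $\delta$ in absolute value with one of these vectors, subtract its projection on that vector. Each step lowers the squared norm by more than $\delta^2$. We obtain
$$u'=\sum_jc_j\,\varphi(e_j)\otimes\psi(x_j),$$
with at most $b$ terms and $|c_j|\le1$, such that $|\langle u-u',\varphi(e)\otimes\psi(x)\rangle|\le\delta$ for all $e$ and $x$.

Mark one line through each $x_j$. Whenever two of the $x_j$ are within distance $2r$, also mark all lines on the unique shortest path between them. The tokens of $u$ are the pairs $(e_j,\ell)$ with $\ell$ marked. There are at most $B$ of them.

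*A factor looks like a single mate.* Suppose no token of $u$ hits $p_{e,x}$. We claim that there are a mate $x'$ of $x$ and a real number $t$ such that
$$\big|\langle u-t\,\varphi(e)\otimes\psi(x'),\ \varphi(e)\otimes\psi(y)\rangle\big|\le2\delta\tag{7}$$
whenever $y$ is $x$ or a mate of $x$.

If no $e_j\sim e$, take $t=0$. Otherwise $x$ lies on no marked line, and in particular differs from every $x_j$. Call $x_j$ *near* if $\operatorname{dist}(x,x_j)\le r$. The ball of radius $r+2$ around $x$ is a tree, and by the girth bound all paths of length at most $2r+4$ are shortest paths.

The paths from $x$ to the near points all pass through the same mate $x'$. Otherwise the path between two near points would contain a line through $x$, and that line would be marked. If there are no near points, let $x'$ be any mate. For near $x_j$ we then have
$$\operatorname{dist}(x_j,y)=\operatorname{dist}(x_j,x')+\operatorname{dist}(x',y).$$
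So the near terms contribute exactly $t\langle\psi(x'),\psi(y)\rangle$ to $\langle u',\varphi(e)\otimes\psi(y)\rangle$, where
$$t=\sum_{j\text{ near}}c_j\langle\varphi(e_j),\varphi(e)\rangle\,\theta^{\operatorname{dist}(x_j,x')/2}.$$
The other terms contribute at most $b\,\theta^{(r-2)/2}\le\delta$ in absolute value. This proves (7).

*Regression on mates.* Let $p=p_{e,x}$, and apply the claim to $u_1,\dots,u_s$. Let $v_1,\dots,v_{s'}$, with $s'\le s$, be the distinct vectors $\varphi(e)\otimes\psi(x')$ obtained. Let $q=p-\sum_i\beta_iv_i$ be the component of $p$ orthogonal to their span.

Write $v_i=\theta p+z_i$ with $z_i\perp p$. Then $\|z_i\|^2=1-\theta^2$. For $i\ne j$, the inner product $\langle z_i,z_j\rangle$ is $\theta-\theta^2$ if the two mates lie on the same line through $x$, and 0 otherwise. Group the mates by their line. If group $a$ has $k_a$ members and coefficient sum $S_a$, and $S=\sum_aS_a$, then
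$$\begin{aligned}\|q\|^2&=(1-\theta S)^2+(\theta-\theta^2)\sum_aS_a^2+(1-\theta)\sum_i\beta_i^2\\&\ge(1-\theta S)^2+(1-\theta^2)\sum_a\frac{S_a^2}{k_a}\\&\ge(1-\theta S)^2+(1-\theta^2)\frac{S^2}s\ \ge\ 1-g(\theta).\end{aligned}$$
The last step minimizes over $S$. The first line and $\|q\|\le1$ also give $\sum_i|\beta_i|\le\sqrt{s/(1-\theta)}$.

Since $q$ is orthogonal to every $v_j$, inequality (7) yields $|\langle u_i,q\rangle|\le2\delta(1+\sqrt{s/(1-\theta)})$. Thus $w=\sum_i\alpha_iu_i$ satisfies
$$\|p-w\|^2\ge2\langle p-w,q\rangle-\|q\|^2=\|q\|^2-2\langle w,q\rangle\ge1-g(\theta)-\varepsilon'.\qquad\square$$

### 4.5 Proof of Theorem 1

Choose $\tau^+\in(\tau,1)$ with $T_s(\tau^+)\le T_s(\tau)+\varepsilon/4$. Put
$$\theta=\min(\tau^+,\lambda_s),\qquad a=\frac{1-\tau^+}{1-\theta}\in(0,1].$$
Then $1-a+a\theta=\tau^+$. By Definition 2 and (2), $a(1-g(\theta))=1-T_s(\tau^+)$.

Take $L$ and $B$ from Lemma 5, with $\Lambda=C/\sqrt a$ and $\varepsilon'=\varepsilon/4$. Apply Lemma 1 with $\beta=8BC$ and with $\eta$ so small that $(1-\eta)^2\tau^+>\tau$. Then build the columns of Section 4.3. The host and the sets $W_\kappa$ depend only on constants, so the construction is deterministic and takes polynomial time.

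Let $m=\lfloor2\mu Nk\rfloor$. The matrix $A$ has the columns
$$\hat p=(\sqrt{1-a},\ \sqrt a\,p),$$
where $p$ ranges over the columns of Section 4.3.

Suppose $\mathrm{vc}(H)\le k$. For each of the at most $m$ vectors $q$ in (5), take the unit vector $(\sqrt{1-a},\sqrt{a\theta}\,q)/\sqrt{\tau^+}$. Every $\hat p$ has inner product at least $(1-\eta)\sqrt{\tau^+}>\sqrt\tau$ with one of them. So $m_\tau(A)\le m$.

Suppose $\mathrm{vc}(H)>\beta k$, and consider a model with at most $Cm$ factors, overlap $s$ and loading bound $C$. Delete the first coordinate of each factor, and assign tokens by Lemma 5. Their number is at most
$$BCm\le\mu N\beta k/4<\mu N\,\mathrm{vc}(H)/4.$$
By Lemma 4 some column $p$ is not hit. Dropping the first coordinate and dividing by $\sqrt a$, we may apply Lemma 5 to get
$$\|\hat p-w_{\hat p}\|^2\ge a\big(1-g(\theta)-\varepsilon/4\big)\ge1-T_s(\tau)-\varepsilon/2.$$

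Both cases hold with constant slack. They therefore persist when the entries of $A$ are rounded to sufficiently close rationals. □

## 5 ALGORITHMS

We now show that the bound of Theorem 1 can be attained. We describe the algorithms in exact arithmetic. The slack $\varepsilon$ absorbs rounding errors.

**Theorem 2.** *Fix $\tau\in(0,1)$, an integer $s\ge1$ and $\varepsilon>0$. There is a deterministic polynomial-time algorithm that, given $A$, returns a model with overlap $s$, loading bound 3, level $T_s(\tau)-\varepsilon$ and at most $4608\,m_\tau(A)/\varepsilon^2$ factors.*

The algorithm first solves a fractional covering problem. Sampling from its solution at a constant rate could leave some columns uncovered, so we round it differently. Each candidate factor keeps a running distribution over the factors created so far. A column that is poorly predicted by these distributions creates a new factor. A potential argument, in the spirit of Blackwell approachability [5], bounds how often this can happen.

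We may assume $\varepsilon<\tau$, since $T_s(\tau)\le\tau$ and the empty model has level 0. Write $m=m_\tau(A)$ and set
$$\tau'=\tau-\frac\varepsilon4,\quad\rho=\sqrt{\tau'},\quad\lambda=\min(\tau',\lambda_s),\quad D=1+(s-1)\lambda^2,\quad b=\frac{s\lambda\rho}D.$$
By (1) and (2),
$$T_s(\tau')=g(\lambda)+\frac{2s\lambda}{D^2}(\tau'-\lambda)\ \ge\ T_s(\tau)-\frac\varepsilon2.\tag{8}$$

### 5.1 Candidate factors

The next lemma is the standard perceptron argument, as used for coresets [2].

**Lemma 6.** *There is a constant $t_0=t_0(\tau,\varepsilon)$ with the following property. Let $\mathcal U$ be the set of normalized nonzero signed sums of at most $t_0$ columns, with repetitions allowed. Then there are at most $m$ vectors in $\mathcal U$ such that each column $p$ has $|\langle p,q\rangle|\ge\rho$ for one of them, $q$.*

*Proof.* Consider the columns attached to one optimal factor $u$, signed so that $\langle p,u\rangle\ge\sqrt\tau$. Let $z_1$ be one of them. While one of them has $\langle p,z_t\rangle<\rho\|z_t\|$, put $z_{t+1}=z_t+p$. Then $\|z_t\|\ge t\sqrt\tau$ and $\|z_{t+1}\|\le\|z_t\|+\rho+1/(2\|z_t\|)$. Therefore
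$$t\sqrt\tau\le1+\rho t+\frac{1+\ln t}{2\sqrt\tau}.$$
As $\rho<\sqrt\tau$, the process stops after boundedly many steps. Normalize its last vector. □

Let $N(p)=\{q\in\mathcal U:\langle p,q\rangle\ge\rho\}$, and consider the linear program
$$\min\sum_{q\in\mathcal U}x_q\quad\text{subject to}\quad x\ge0,\qquad Z_p:=\sum_{q\in N(p)}x_q\ge1\ \text{ for all }p.\tag{9}$$
It has polynomial size. Its value is at most $2m$, because $\mathcal U=-\mathcal U$. Given a solution, $\mathbb E_{q\mid p}$ denotes the average over $q\in N(p)$ with probabilities $x_q/Z_p$.

### 5.2 Choosing a new factor

The factor created by a column is a combination of the column and the mean of its candidates. The following inequality determines the coefficients.

**Lemma 7.** *Suppose $\|p\|=1$, $\|y\|\le b$ and $\langle p,y\rangle\ge b\rho$. Let*
$$a=\frac{s\lambda\,p+2(1-(s-1)\lambda)\,y}{1+2\lambda-(s-1)\lambda^2}.\tag{10}$$
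*Then $\|a\|\le3s\lambda$, and every vector $z$ satisfies*
$$G(z):=\|p-z\|^2+\frac{\|a\|^2-\|z\|^2}s+\frac2{s\lambda}\Big(\langle z-2y,a\rangle+b^2-\|z-y\|^2\Big)\le1-T_s(\tau').$$

*Proof.* By (1), $(s-1)\lambda\le1/2$. So the denominator in (10) is at least 1, and $b\le s\lambda$ gives the bound on $\|a\|$.

The coefficient of $\|z\|^2$ in $G$ is $1-1/s-2/(s\lambda)<0$. Moreover
$$\frac{s\lambda}2\nabla G(z)=(s-1)\lambda z-s\lambda p+a-2z+2y,$$
which vanishes at $z=2y-\lambda a$ by (10). It suffices to bound $G$ at this point. Substituting $a=(2y-z)/\lambda$ gives
$$G(z)=1-2\langle p,z\rangle+\frac{2b^2}{s\lambda}+Q(z,y),$$
where
$$Q(z,y)=\frac1s\Big((s-1)\|z\|^2-\frac2\lambda\|z-y\|^2-\frac1{\lambda^2}\|2y-z\|^2\Big).$$

The form $Q$ is nonpositive on every pair of vectors. Indeed $z=2(z-y)+(2y-z)$, so the Cauchy–Schwarz inequality gives
$$\|z\|^2\le(2\lambda+\lambda^2)\Big(\frac2\lambda\|z-y\|^2+\frac1{\lambda^2}\|2y-z\|^2\Big),$$
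and $(s-1)(2\lambda+\lambda^2)\le1$. This condition is the source of the breakpoint $\lambda_s$.

Write $g=g(\lambda)$. Using $g/(s\lambda^2)=1/D$ and $(1-1/s)g=1-1/D$, we expand
$$0\ge Q(z-gp,\ y-gp)=Q(z,y)-2\langle p,z\rangle+\frac4D\langle p,y\rangle+g-\frac{2g}D.$$
Consequently
$$G(z)\le1+\frac{2b^2}{s\lambda}-\frac{4b\rho}D-g+\frac{2g}D=1-g-\frac{2s\lambda}{D^2}(\tau'-\lambda).$$
By (8) this equals $1-T_s(\tau')$. □

### 5.3 Rounding

Each candidate $q$ holds a finitely supported probability distribution $P_q$ on vectors. Let $z_q$ be its mean and $\sigma_q$ its mean squared norm. For a column $p$, put $z=\mathbb E_{q\mid p}z_q$ and $\sigma=\mathbb E_{q\mid p}\sigma_q$, and define
$$\mathrm{err}(p)=\|p-z\|^2+\frac{\sigma-\|z\|^2}s.$$
This is the expected squared distance from $p$ to the average of $s$ independent samples from the mixture $\mathbb E_{q\mid p}P_q$. We write $\delta_a$ for the point mass at $a$.

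**Algorithm 1** OVERLAP

**Input:** matrix $A$, parameters $\tau,s,\varepsilon$

1. Solve (9). Set $\eta=\varepsilon/144$, and $P_q\leftarrow\delta_0$ for all $q$.
2. For each column $p$ in turn:
   - (a) Compute $a_p$ by (10), with $y=b\,\mathbb E_{q\mid p}\,q$.
   - (b) While $\mathrm{err}(p)>1-T_s(\tau')+\varepsilon/2$, perform one *round*: with $h=\eta/Z_p$, set $P_q\leftarrow(1-h)P_q+h\delta_{a_p}$ for every $q\in N(p)$.
   - (c) Among all averages of $s$ vectors from the support of $\mathbb E_{q\mid p}P_q$, with repetitions allowed, let $w_p$ be one closest to $p$.
3. Output the vectors $w_p$, and the factors $a_p/\|a_p\|$ of the columns that caused at least one round.

*Proof of Theorem 2.* The vector $y$ in step 2(a) meets the hypotheses of Lemma 7. Also $\langle p,a_p\rangle>0$, so $a_p\ne0$. Every vector in the support of any $P_q$ has norm at most $3s\lambda\le3$. The model therefore has overlap $s$ and loading bound 3. When the loop for $p$ ends, (8) gives
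$$\|p-w_p\|^2\le\mathrm{err}(p)\le1-T_s(\tau)+\varepsilon.$$
Later rounds do not change $w_p$. It remains to bound the number of rounds.

Define
$$\Psi_q=\frac1s\Big(\sigma_q+\frac{\|z_q-2bq\|^2}\lambda\Big),\qquad\Psi=\sum_qx_q\Psi_q\ge0.$$
Initially $\Psi_q=4b^2/(s\lambda)\le4$, so $\Psi\le8m$.

Consider a round caused by $p$, and write $a=a_p$. For $q\in N(p)$ the change in $\Psi_q$ is
$$\frac hs\Big(\|a\|^2-\sigma_q+\frac2\lambda\langle z_q-2bq,\ a-z_q\rangle\Big)+\frac{h^2\|a-z_q\|^2}{s\lambda}.$$
The last term is at most $36h^2$. Since $\|q\|=1$,
$$\langle z_q-2bq,\ a-z_q\rangle=\langle z_q-2bq,a\rangle+b^2-\|z_q-bq\|^2.$$
By Jensen's inequality, the average of this expression under $\mathbb E_{q\mid p}$ is at most $\langle z-2y,a\rangle+b^2-\|z-y\|^2$.

Now sum with weights $x_q$, and use $hZ_p=\eta$ and $h\le\eta$. The change in $\Psi$ is at most
$$\eta\big(G(z)-\mathrm{err}(p)\big)+36\eta^2\le-\frac{\eta\varepsilon}2+36\eta^2=-\frac{\varepsilon^2}{576},$$
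by Lemma 7 and the loop condition. There are thus at most $4608\,m/\varepsilon^2$ rounds, and no more factors than rounds. Since $m\le n$, and $s$ and $t_0$ are constants, the running time is polynomial. □

### 5.4 Column-based models

As in [18], one may want every factor to be an original variable. The threshold is then given by Maurey's sampling argument [19]. As $\tau\to1$ it gives the residual ratio $1+1/s$ known from column subset selection [13].

**Proposition 1.** *Fix $\tau,\varepsilon\in(0,1)$ and $s\ge1$, and let $T^{\rm col}_s(\tau)=s\tau^2/(1+(s-1)\tau)$. In polynomial time one can select $O(\varepsilon^{-1}\log(2/\varepsilon))\,m_\tau(A)$ columns that are the factors of a model with overlap $s$, loading bound 1 and level $T^{\rm col}_s(\tau)-\varepsilon$. For every $n$ there is a matrix with $m_\tau(A)=1$ on which every model with overlap $s$, whose factors are columns and whose level exceeds $T^{\rm col}_s(\tau)$, uses all $n$ columns.*

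*Proof.* Put $\alpha=s\tau/(1+(s-1)\tau)\le1$. Scan the columns. Select $p$ unless $\alpha$ times some signed average of $s$ selected columns, with repetitions allowed, is within squared distance $1-T^{\rm col}_s(\tau)+\varepsilon$ of $p$. Selected columns represent themselves.

Choose $K=O(\varepsilon^{-1}\log(2/\varepsilon))$ with $\sum_{j\le K}1/j\le\varepsilon K/2$. Suppose $p_1,\dots,p_K$ are selected in this order from one optimal group, and sign them as in Lemma 6. Their prefix means $z_j$ satisfy $\|z_j\|^2\ge\tau$, and
$$\sum_{j=2}^K\frac{j-1}j\|p_j-z_{j-1}\|^2=K(1-\|z_K\|^2)\le K(1-\tau).$$
So for some $j$, the vector $z=z_{j-1}$ has $\|p_j-z\|^2\le1-\tau+\varepsilon$. Approximate $p_j$ by $\alpha$ times the average of $s$ independent uniform samples from $p_1,\dots,p_{j-1}$. The expected squared error is
$$1-\alpha+\alpha\|p_j-z\|^2-\alpha(1-\alpha)\|z\|^2+\frac{\alpha^2}s(1-\|z\|^2).$$
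This is at most
$$1-2\alpha\tau+\alpha^2\Big(\tau+\frac{1-\tau}s\Big)+\varepsilon=1-T^{\rm col}_s(\tau)+\varepsilon.$$
Then $p_j$ would not have been selected. Each group therefore contributes fewer than $K$ columns.

For the second statement take $p_j=\sqrt\tau\,\mathbf e_0+\sqrt{1-\tau}\,\mathbf e_j$, with orthonormal $\mathbf e_0,\dots,\mathbf e_n$. The projection of a column on the span of $i\le s$ others has squared norm $i\tau^2/(1+(i-1)\tau)\le T^{\rm col}_s(\tau)$. □

For $s=1$ the two thresholds coincide. For $s\ge2$ we have $T^{\rm col}_s(\tau)<T_s(\tau)$ throughout $(0,1)$. This is immediate for $\tau\le\lambda_s$. It persists beyond $\lambda_s$ because $(1-T_s(\tau))/(1-\tau)$ is constant there, while
$$\frac{1-T^{\rm col}_s(\tau)}{1-\tau}=\frac{1+s\tau}{1+(s-1)\tau}$$
increases.

## 6 CONCLUSIONS AND FUTURE WORK

We have determined how well a polynomial-time algorithm can explain every variable, given overlap $s$, bounded loadings and a constant multiple of the number of factors needed without overlap. Unless $\mathbf P=\mathbf{NP}$, the answer is $T_s(\tau)$. For $s\ge2$ and $\tau\ge\lambda_s$, the worst-case growth of the unexplained variance is exactly the factor
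$$c_s=1+\frac1{4s}+O(s^{-2}),$$
compared with $1+\tau$ for disjoint groups.

Three questions remain. First, for $s\ge2$ our lower bound assumes bounded loadings, and we do not know whether very large coefficients on nearly dependent factors can beat the threshold. Second, our benchmark has no overlap, and the threshold against an overlapping benchmark is open. Third, the exponent in the running time of Algorithm 1 depends on $\tau$, $s$ and $\varepsilon$. Reaching the same level in nearly quadratic time would make the method usable on large data sets.
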